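\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RKHS}{\mathcal{H}_K}
\newcommand{\Ds}{\mathcal{D}^s}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\co}[2]{\langle #1,#2\rangle_{\eps}}
\DeclareMathOperator{\tr}{tr}

\title{Singularity of Heat Kernel Measures on Diffeomorphism Groups via Operator-Valued Kernels and Koopman Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Sobolev kernel of order $s>d/2+1$ generates a Brownian motion on the diffeomorphism group of a $d$-dimensional manifold. We determine whether its law at a fixed time is quasi-invariant under the group, as it is for loop groups. On $\R^d$ and on every closed connected manifold, with $d\ge2$, the answer is no. Every left or right translate by a Sobolev diffeomorphism that is not an isometry is singular to the original law. The reason is that the flow at one time determines its whole past up to isometries. On $\R^d$, and on closed manifolds without Killing fields, a single Koopman operator therefore determines the entire white-in-time velocity field. The results cover Mat\'ern kernels and their divergence-free and curl-free parts.
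\end{abstract}

\begin{center}
\textbf{Keywords:} operator-valued kernels, Koopman operator, stochastic flows, heat kernel measure, quasi-invariance
\end{center}

\subsection*{AMS Subject Classification (2020)}
Primary: 58D20, 60G30, 60H10 \\
Secondary: 46E22, 47B33, 58J65, 62M40

\section{Introduction}

A Gaussian velocity field that is white in time is specified by an operator-valued kernel $K$. Its flow $\Phi_t$ is a Brownian motion on the diffeomorphism group \cite{Bax,Kunita}. Such flows model turbulent transport \cite{BH,LeJan} and random deformations of shapes \cite{AHS}. The law $\mu_T$ of $\Phi_T$, called the heat kernel measure, is a natural substitute for the Haar measure that the group lacks.

A basic question about this substitute is whether it obeys a Cameron--Martin theorem. \emph{Is $\mu_T$ equivalent to its translates by smooth diffeomorphisms?} The analogous statement was proved for loop groups by Driver \cite{Driver}, and for infinite-dimensional Heisenberg groups by Driver and Gordina \cite{DG}. Shavgulidze \cite{Shav} constructed quasi-invariant measures on diffeomorphism groups, but not as laws of Brownian flows. Airault and Malliavin \cite{AM} studied the question for the canonical diffusion over the circle. We know of no earlier answer in dimension two or more. Girsanov's theorem does not apply, because right translation adds a drift as rough as $D\Phi_t$ and left translation changes the covariance. Singularity of the path laws would not settle the question either, since singular path laws can have equivalent endpoint laws.

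Our approach starts from the kernel Koopman framework of Withanachchi \cite{W}. There, time-dependent vector fields lie in an operator-valued reproducing kernel Hilbert space (RKHS) of Sobolev type. Composition with the flow preserves the Sobolev order, so spatial kernel estimates can be transported and then integrated in time. Related invariance results appear in \cite{Kohne,CMPSW}. We use this idea, though none of the theorems of \cite{W}, in the opposite direction. The transported and time-integrated kernel can be read off from the small scales of $\Phi_T$, and we recover the motion from it.

For $d\ge2$ and Sobolev kernels with isotropic principal symbol, we prove the following.
\begin{itemize}
\item \textbf{Rigidity:} two Brownian flows with the same endpoint have run for the same time and agree at all earlier times up to isometries, however they are coupled (Theorem~\ref{thm:rigid}).
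\item \textbf{Failure of quasi-invariance:} for $H^s$ diffeomorphisms $\psi$ and $\chi$, the law of $\psi\circ\Phi_T\circ\chi$ is singular to $\mu_{T'}$ unless $T=T'$ and both maps are isometries (Corollary~\ref{cor:sing}).
\item \textbf{Recovery from one snapshot:} on $\R^d$, and on closed manifolds without Killing fields, the driving field on $[0,T]$ is a measurable function of $\Phi_T$ (Corollary~\ref{cor:snap}).
\end{itemize}

Section~\ref{sec:prelim} describes the kernels and their flows. Section~\ref{sec:main} recovers the deformation at a point up to a change of time, and Section~\ref{sec:rigid} removes the time change. Sections~\ref{sec:ex} and~\ref{sec:app} give examples and applications, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Basic Concepts}

Let $d\ge2$. The manifold $(M,\mathsf g)$ is either Euclidean $\R^d$ or a closed connected Riemannian $d$-manifold. We embed it isometrically in $\R^n$, with $n=d$ in the first case. The derivative $Df(z)$ of a function on $M$ is extended by zero on the normal space.

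Write $s=\nu+d/2$ with $\nu>1$. Fix a non-integer $\beta\in(1,\nu)$ so close to $\nu$ that
\[
\beta+\delta>\nu,\qquad \delta:=\min(\beta-1,1).
\]
Then $H^s(M)\subset C^\beta(M)$. Let $\Ds$ be the set of $C^1$ diffeomorphisms of $M$ of class $H^s_{\rm loc}$. It contains the Sobolev diffeomorphism group of \cite{BV}.

Fix an integer $m\ge2s$. A \emph{filter} is a real $\theta\in C_c^\infty(\R^d)$ that annihilates all polynomials of degree at most $m^2$. Derivatives of filters are filters. For a point $x$ in a coordinate chart, and a function $h$ defined near $x$, put
\[
\co{h}{\theta}=\int h(x+\eps y)\,\theta(y)\,dy .
\]
Our Fourier convention is $\hat\theta(\xi)=\int e^{-i\xi\cdot y}\theta(y)\,dy$.

\subsection{Operator-Valued Kernels of Sobolev Type}

Let $a_L,a_T\ge0$ be constants, not both zero. For $0\ne k\in T_zM$, define an operator on $T_zM$ by
\[
A(k)=|k|^{-2s}\Big(a_TI+(a_L-a_T)\frac{kk^\top}{|k|^2}\Big).
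\]

\begin{definition}[Admissible Kernel]
The reproducing kernel $K$ of a Hilbert space $\RKHS$ of vector fields on $M$ is \emph{admissible} in either of the following cases.
\begin{enumerate}
\item $M$ is closed, and $K$ is the Schwartz kernel of a classical pseudodifferential operator of order $-2s$ with principal symbol $A$.
\item $M=\R^d$, and $K$ is translation invariant with a bounded spectral density that equals $A(k)+o(|k|^{-2s})$ as $|k|\to\infty$.
\end{enumerate}
\end{definition}

Throughout, $K$ is admissible. It maps $H^{-s}$ boundedly to $H^s$, so $\RKHS\subset H^s$ continuously. Choose an orthonormal basis $(v_i)$ of $\RKHS$, and regard $K(z,z')=\sum_iv_i(z)v_i(z')^\top$ as an $n\times n$ matrix. Near the origin of normal coordinates at any point $z$,
\begin{equation}\label{eq:symbol}
K(w,w')=(2\pi)^{-d}\int e^{i(w-w')\cdot k}\sigma(w,k)\,dk .
\end{equation}
Here $|\sigma|+|\partial_w\sigma|\le C(1+|k|)^{-2s}$, and $\eps^{-2s}\sigma(\eps w,k/\eps)\to A(k)$ as $\eps\to0$, with $A(k)$ extended by zero on the normal space. We also need the shear rate
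\[
q(z)=\sum_i\big|(\mathcal L_{v_i}\mathsf g)^\circ(z)\big|^2 ,
\]
where $\mathcal L$ is the Lie derivative and $^\circ$ denotes the trace-free part.

\begin{lemma}[Small-Scale Covariance]\label{lem:cov}
If real $u,\tilde u\in C_c^\infty(T_zM)$ annihilate the polynomials of degree at most $m$, then
\[
\eps^{-2\nu}\iint K(\eps w,\eps w')u(w)\tilde u(w')\,dw\,dw'\longrightarrow(2\pi)^{-d}\int A(k)\,\overline{\hat u(k)}\,\hat{\tilde u}(k)\,dk .
\]
Moreover, $q$ is smooth and strictly positive, and it is constant if $M=\R^d$.
\end{lemma}

\begin{proof}
By \eqref{eq:symbol},
\begin{equation}\label{eq:scaled}
\eps^{-2\nu}\int K(\eps w,\eps w')\tilde u(w')\,dw'=(2\pi)^{-d}\int e^{iw\cdot k}\eps^{-2s}\sigma(\eps w,k/\eps)\,\hat{\tilde u}(k)\,dk .
\end{equation}
The integrand is dominated by the integrable function $C|k|^{-2s}|\hat{\tilde u}(k)|$, which gives the limit.

The function $q$ is a contraction of $\partial_z\partial_{z'}K$ on the diagonal. Since $2s-2>d$, it is given by an absolutely convergent symbol integral. This integral is smooth in $z$ in the first case and constant in the second.

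Suppose $q(z)=0$. Then $\tr(R\,Dv(z))=0$ for every $v\in\RKHS$ and every trace-free symmetric operator $R$ on $T_zM$. Each column of \eqref{eq:scaled} is an element of $\RKHS$ evaluated at $\eps w$. Differentiate at $w=0$ and let $\eps\to0$ to get $\int A(k)Rk\,\hat{\tilde u}(k)\,dk=0$. Taking $\tilde u=\Delta^m u_0$ with $u_0\in C_c^\infty$ arbitrary shows that $A(k)Rk=0$ for $k\neq0$. Since $d\ge2$, the vectors $Rk$ fill $T_zM$. Hence $A=0$, a contradiction.
\end{proof}

\subsection{Brownian Flows and Their Koopman Operators}

Let $B=(B^i)$ be independent standard Brownian motions, with their completed natural filtration. The driving field is $W_t=\sum_iv_iB^i_t$, and the flow solves the It\^o equation
\begin{equation}\label{eq:sde}
d\Phi_t(x)=\sum_iv_i(\Phi_t(x))\,dB^i_t+b(\Phi_t(x))\,dt
\end{equation}
with a deterministic initial value $\Phi_0\in\Ds$. On $\R^d$ we take $b=0$. On a closed manifold, $b:M\to\R^n$ is any smooth map with the same normal part as $\frac12\sum_iDv_i\,v_i$. This condition keeps the solution on $M$ and includes the Stratonovich equation.

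\begin{definition}[Heat Kernel Measure]
The \emph{heat kernel measure} $\mu_T$ is the law of $\Phi_T$ on $C(M,M)$ when $\Phi_0=\mathrm{id}$. The Koopman operator at time $T$ is $f\mapsto f\circ\Phi_T$.
\end{definition}

The coefficient $z\mapsto(v_i(z))_i$ is bounded and of class $C^{\beta'}$, as an $\ell^2$-valued map, for every $\beta'<\nu$. We apply \cite[Theorem 4.6.5]{Kunita}, after extending the coefficients to $\R^n$ if $M$ is closed. Almost surely, every $\Phi_t$ is a diffeomorphism and $t\mapsto\Phi_t$ is continuous in $C^\beta_{\rm loc}$. In a chart for $x$, the $n\times d$ matrix $J_t=D\Phi_t(x)$ satisfies
\begin{equation}\label{eq:J}
dJ_t=d\Lambda_t\,J_t,\qquad d\Lambda_t=\sum_iDv_i(\Phi_t(x))\,dB^i_t+Db(\Phi_t(x))\,dt .
\end{equation}
The \emph{deformation tensor} is $g_t(x)=J_t^\top J_t$, the matrix of $\Phi_t^*\mathsf g$. We write $J_t^{-1}=g_t^{-1}J_t^\top$.

The Burkholder and Gronwall inequalities, applied to \eqref{eq:J}, give locally and for every $p\ge2$
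\[
\E|J_t(x)-J_t(y)-J_r(x)+J_r(y)|^p\le C|x-y|^{p\delta}|t-r|^{p/2}.
\]
Kolmogorov's criterion, used first in $t$ and then in $x$, shows that almost surely
\begin{equation}\label{eq:mixed}
x\mapsto J_\cdot(x)\ \text{ is locally $\delta/2$-H\"older with values in } C^\gamma([0,T]),\ \text{ for all }\gamma<\tfrac12 .
\end{equation}

\subsection{Stable Convergence and Quadratic Variation}

Random variables $Y_j$ converge \emph{stably} to $Y$ if $\E[\zeta f(Y_j)]\to\E[\zeta f(Y)]$ for every bounded continuous $f$ and every bounded $B$-measurable $\zeta$. The limit may live on an extension of the probability space. Stable convergence is preserved by continuous maps and by errors that vanish in probability. It also holds jointly with any fixed $B$-measurable variable in a Polish space. We use two published results.

\begin{theorem}[Stable Limit Theorem {\cite[Theorem IX.7.3]{JS}}]\label{thm:JS}
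Let $N^j$ be continuous vector-valued local martingales on $[0,T]$, null at $0$. Suppose that, in probability for each $t$, $[N^j,N^j]_t\to C_t$ with $C$ continuous, and $[N^j,L]_t\to0$ for every bounded martingale $L$. Then $N^j$ converges stably, in the uniform topology, to a process that given $B$ is centered Gaussian with covariance $C_{t\wedge r}$.
\end{theorem}

\begin{theorem}[Pathwise Quadratic Variation \cite{Kar}]\label{thm:Kar}
Let $X$ be a continuous vector-valued semimartingale. Put $t_0=0$, and let $t_{i+1}$ be the first time after $t_i$ at which $|X-X_{t_i}|=2^{-j}$. Almost surely, $\sum_i(X_{t_{i+1}\wedge t}-X_{t_i\wedge t})^{\otimes2}\to[X,X]_t$ uniformly on $[0,T]$ as $j\to\infty$.
\end{theorem}

These sums commute with every increasing homeomorphism of time, whether or not it is adapted. They tend to zero on any interval where the path is H\"older of order greater than $1/2$.

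\section{Main Results}\label{sec:main}

\subsection{Small-Scale Linearization of the Koopman Operator}

A Brownian flow is too rough for its Koopman operator to preserve $H^s$. We replace invariance by a pointwise form of the paralinearization and paracomposition formulas of Bony \cite{Bony} and Alinhac \cite{Alinhac}.

\begin{lemma}[Chain Rule for Filters]\label{lem:chain}
Let $h$ be a Banach-valued function of class $C^\alpha$ near $x$, where $0<\alpha<m$ is not an integer. If $F$ is smooth near $h(x)$, then
\[
\co{F\circ h}{\theta}=DF(h(x))\co{h}{\theta}+O(\eps^{\alpha+\min(\alpha,1)}).
\]
\end{lemma}

\begin{proof}
Write $h=P+R$, where $P$ is the Taylor polynomial of degree $\lfloor\alpha\rfloor$ at $x$. At distance $O(\eps)$ from $x$ we have $R=O(\eps^\alpha)$ and $P-h(x)=O(\eps)$. Hence
\[
F\circ h=F\circ P+DF(h(x))R+O\big(\eps^\alpha(\eps+\eps^\alpha)\big).
\]
Now $\co{R}{\theta}=\co{h}{\theta}$, and $\co{F\circ P}{\theta}=O(\eps^{m^2+1})$ because $F\circ P$ is smooth.
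\end{proof}

\begin{theorem}[Small-Scale Linearization]\label{thm:lin}
Let $\varphi$ be a $C^\beta$ map from a neighborhood of $x\in\R^d$ into $M$. Put $z=\varphi(x)$, and suppose that $J=D\varphi(x):\R^d\to T_zM$ is invertible. For $f\in H^s(M)$ define
\[
\lambda^\eps f=\eps^{-\nu}\big(\co{f\circ\varphi}{\theta}-Df(z)\co{\varphi}{\theta}\big),\qquad
\ell^\eps f=\eps^{-\nu}\int f(\exp_z(\eps Jy))\,\theta(y)\,dy .
\]
As $\eps\to0$, both functionals stay bounded in $H^{-s}$ and tend to zero weakly, and $\|\lambda^\eps-\ell^\eps\|_{H^{-s}}\to0$. The norm estimates are uniform when $\|\varphi\|_{C^\beta}$ and $|J^{-1}|$ are bounded.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:chain} gives $\co{\varphi}{\theta}=\co{\exp_z^{-1}\circ\varphi}{\theta}+O(\eps^{\beta+1})$, and $\beta+1>\nu$. After passing to normal coordinates and cutting off $f$, we may therefore assume $M=\R^d$ and $z=0$.

Write $\varphi=P+R$ as in the preceding proof. Since $Df$ is $\delta$-H\"older, at distance $O(\eps)$ from $x$ we have
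\[
f\circ\varphi=f\circ P+Df(0)R+O(\eps^{\beta+\delta})\|f\|_{H^s}.
\]
Thus $\lambda^\eps f=\eps^{-\nu}\co{f\circ P}{\theta}+o(1)\|f\|_{H^s}$.

Let $u_\eps(w)\,dw$ be the image of $\theta(y)\,dy$ under the polynomial map $y\mapsto P(x+\eps y)/\eps$. Let $u_0(w)\,dw$ be its image under the limiting map $y\mapsto Jy$. Then
\[
\co{f\circ P}{\theta}=\int f(\eps w)u_\eps(w)\,dw,\qquad \ell^\eps f=\eps^{-\nu}\int f(\eps w)u_0(w)\,dw .
\]
The functions $u_\eps$ are supported in a fixed ball and converge to $u_0$ in $L^1$. They annihilate the polynomials of degree at most $m$, because $\deg P\le m$.

Any $u$ with these support and moment properties satisfies $|\hat u(k)|\le C\|u\|_{L^1}\min(1,|k|^{m+1})$. By Plancherel and Cauchy--Schwarz,
\[
\Big|\int f(\eps w)u(w)\,dw\Big|\le C\|f\|_{H^s}\Big(\int|\hat u(\eps k)|^2|k|^{-2s}dk\Big)^{1/2}\le C\eps^\nu\|u\|_{L^1}\|f\|_{H^s}.
\]
The choices $u=u_0$ and $u=u_\eps-u_0$ prove the norm assertions. Finally, $\ell^\eps f\to0$ for smooth $f$ by the moment conditions, and hence for all $f\in H^s$.
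\end{proof}

Applying the theorem to the components of $\psi\in\Ds$, cut off near $z$, gives
\begin{equation}\label{eq:psi}
\eps^{-\nu}\co{\psi\circ\varphi}{\theta}=D\psi(z)\,\eps^{-\nu}\co{\varphi}{\theta}+o(1).
\end{equation}

\subsection{The Time-Integrated Transported Kernel}

Pulling $K$ back by a map with derivative $J$ replaces its symbol by $J^{-1}A(J^{-\top}\xi)J^{-\top}/\sqrt{\det g}$, where $g=J^\top J$. This expression depends only on $g$ and $\xi$. It equals
\begin{equation}\label{eq:a}
a(g,\xi)=\frac{(\xi^\top g^{-1}\xi)^{-s}}{\sqrt{\det g}}\Big(a_T\,g^{-1}+(a_L-a_T)\frac{g^{-1}\xi\xi^\top g^{-1}}{\xi^\top g^{-1}\xi}\Big),
\end{equation}
and it is homogeneous of degree $\nu-1$ in $g$. For a continuous path $g$ of positive definite matrices, put
\[
S_t(\xi)=\int_0^ta(g_r,\xi)\,dr .
\]

\begin{theorem}[Gaussian Limit at Small Scales]\label{thm:gauss}
Fix $x$ and put $Y^\eps_t(\theta)=\eps^{-\nu}\co{\Phi_t}{\theta}$. Jointly for finitely many filters, the processes $Y^\eps(\theta)$ converge stably on $[0,T]$ to $J_t\Gamma_t(\theta)$. Given $B$, the $\R^d$-valued processes $\Gamma(\theta)$ are jointly centered Gaussian, with
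\begin{equation}\label{eq:Gamma}
\E\big[\Gamma_t(\theta)\Gamma_r(\tilde\theta)^\top\mid B\big]=(2\pi)^{-d}\int S_{t\wedge r}(\xi)\,\overline{\hat\theta(\xi)}\,\hat{\tilde\theta}(\xi)\,d\xi ,
\end{equation}
where $S$ is computed from the path $g_\cdot(x)$.
\end{theorem}

\begin{proof}
Let $\lambda^\eps_t$ be the functional of Theorem~\ref{thm:lin} for $\varphi=\Phi_t$, acting componentwise on $\R^n$-valued functions. Almost surely, it is bounded in $H^{-s}$ uniformly for $t\le T$ and small $\eps$, and it tends weakly to zero for each $t$. The stochastic Fubini theorem turns \eqref{eq:sde} into
\[
dY^\eps_t=d\Lambda_t\,Y^\eps_t+\sum_i\lambda^\eps_t(v_i)\,dB^i_t+\lambda^\eps_t(b)\,dt .
\]
Let $Z$ be the invertible $n\times n$ solution of $dZ=d\Lambda\,Z$ with $Z_0=I$, so that $J_t=Z_tJ_0$. It\^o's formula gives
\[
Z_t^{-1}Y^\eps_t=Y_0^\eps+N^\eps_t+\int_0^tZ_r^{-1}\Big(\lambda^\eps_r(b)-\sum_iDv_i(\Phi_r(x))\,\lambda^\eps_r(v_i)\Big)dr,
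\]
where
\[
N^\eps_t=\sum_i\int_0^tZ_r^{-1}\lambda^\eps_r(v_i)\,dB^i_r .
\]

We have $Y^\eps_0\to0$, by \eqref{eq:psi} with $\psi=\Phi_0$ and $\varphi$ the inverse of the chart. For $(c_i)\in\ell^2$, the sum $\sum_ic_i\lambda^\eps_r(v_i)=\lambda^\eps_r(\sum_ic_iv_i)$ tends to zero and is bounded by $C\|c\|_{\ell^2}$. Each matrix entry of $(Dv_i(z))_i$ is bounded in $\ell^2$ uniformly in $z$. By dominated convergence, the $dr$ integral therefore tends to zero uniformly in $t$.

Every bounded martingale has the form $L=L_0+\sum_i\int c_i\,dB^i$ with $\int_0^T\|c\|_{\ell^2}^2dr<\infty$. The same argument gives $[N^\eps,L]_t\to0$.

It remains to compute the brackets. For any functional $\lambda$ we have $\sum_i|\lambda(v_i)|^2\le C\|\lambda\|_{H^{-s}}^2$. We may therefore replace $\lambda^\eps_r$ by $\ell^\eps_r$ when passing to the limit. Lemma~\ref{lem:cov}, with $\hat u(k)=\hat\theta(J_r^\top k)$, and the substitution $\xi=J_r^\top k$ give
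\[
\sum_i\lambda^\eps_r(v_i)\,\tilde\lambda^\eps_r(v_i)^\top\longrightarrow J_r\Big((2\pi)^{-d}\int a(g_r,\xi)\,\overline{\hat\theta}\,\hat{\tilde\theta}\,d\xi\Big)J_r^\top ,
\]
where $\tilde\lambda^\eps_r$ belongs to $\tilde\theta$. Since $Z_r^{-1}J_r=J_0$, Theorem~\ref{thm:JS} shows that $N^\eps\to J_0\Gamma$ stably. Multiplying by $Z$ completes the proof.
\end{proof}

\subsection{Functionals Determined by the Endpoint}

Let $\Phi$ and $\Phi'$ solve \eqref{eq:sde}, with possibly different initial values. Their noises $B$ and $B'$ live on one probability space and have an \emph{arbitrary} joint law. Each equation is solved in its own filtration. Primes on $J$, $g$ and similar objects refer to $\Phi'$. Fix $T,T'>0$, a coordinate domain $U$, and an event $\Ev$ on which
\begin{equation}\label{eq:event}
\Phi'_{T'}=\psi\circ\Phi_T\quad\text{on }U
\end{equation}
for some $\psi\in\Ds$. The map $\psi$ may depend on the outcome.

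\begin{definition}[Visible Functional]
A \emph{functional} $F$ assigns to each time horizon a Fr\'echet smooth function on the continuous paths of positive definite $d\times d$ matrices, with the uniform norm. It is \emph{visible} if, for each $x\in U$,
\[
F\big((g_t(x))_{t\le T}\big)=F\big((g'_t(x))_{t\le T'}\big)\quad\text{almost surely on }\Ev .
\]
\end{definition}

By continuity, one null set serves for all $x\in U$. It also serves for all members of a visible family that depends continuously on finitely many parameters. We may therefore differentiate and integrate these identities in the parameters. Vector-valued functionals are treated componentwise.

For $\xi\ne0$ and $p\in\R^d$, define a derivation on functionals by
\[
(V_{\xi,p}F)(g)=DF(g)\big[X^\top g+gX\big],\qquad X_t=S_t(\xi)\,p\,\xi^\top .
\]

\begin{theorem}[Closure of the Visible Functionals]\label{thm:closure}
The terminal value $S_T(\xi)$ is visible for every $\xi\ne0$. If $F$ is visible, then so is $V_{\xi,p}F$.
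\end{theorem}

\begin{proof}
We begin with two observations.

First, suppose that $B$-measurable vectors $\Xi_\eps$ converge stably to a conditionally centered Gaussian vector with covariance $\Sigma$. Suppose the same for $B'$, $\Xi'_\eps$ and $\Sigma'$, and that $\Xi_\eps-\Xi'_\eps\to0$ on $\Ev$. Then $\Sigma=\Sigma'$ almost surely on $\Ev$. Indeed, for any bounded variable $\zeta$ on the common space, conditioning on $B$ gives
\[
\E[\zeta e^{iv\cdot\Xi_\eps}]\to\E[\zeta e^{-v^\top\Sigma v/2}],
\]
and conditioning on $B'$ gives the primed version. The two limits agree whenever $\zeta$ vanishes off $\Ev$.

Second, let $h$ be even, continuous and homogeneous of degree at least $-2s$ on $\R^d\setminus\{0\}$. Then $h$ is determined by the integrals $\int h|\hat\theta|^2$ over a fixed countable set of filters. To see this, take
\[
\theta(y)=\Delta^{m^2}\big(\theta_0(y/j)\cos(\xi_0\cdot y)\big),
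\]
with a bump function $\theta_0$, a rational $\xi_0\ne0$ and $j\in\mathbb N$. As $j\to\infty$, $j^{-d}\int h|\hat\theta|^2$ tends to a fixed positive multiple of $|\xi_0|^{4m^2}h(\xi_0)$.

On $\Ev$ we have $J'_{T'}=D\psi\,J_T$. Thus \eqref{eq:psi} yields
\begin{equation}\label{eq:same}
(J'_{T'})^{-1}Y'^{\,\eps}_{T'}(\theta)-J_T^{-1}Y^\eps_T(\theta)\longrightarrow0\quad\text{on }\Ev .
\end{equation}
Theorem~\ref{thm:gauss} and the two observations show that $S_T(\xi)$ is visible.

Now let $F$ be visible, and consider the pair
\[
\Xi_\eps=\Big(\eps^{1-\nu}\co{F(g(\cdot))}{\theta},\ \ p\cdot J_T^{-1}Y^\eps_T(\partial_l\theta)\Big).
\]
Visibility and \eqref{eq:same} give $\Xi_\eps-\Xi'_\eps\to0$ on $\Ev$. The map $y\mapsto J_\cdot(y)$ is of class $C^{\beta-1}$ with values in the continuous paths, and $\beta-1+\delta>\nu-1$. By Lemma~\ref{lem:chain}, the first component of $\Xi_\eps$ equals
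\[
DF(g)\big[(H^\eps)^\top J+J^\top H^\eps\big]+o(1),\qquad
H_t^\eps=\eps^{1-\nu}\co{J_t}{\theta}=-\sum_jY^\eps_t(\partial_j\theta)\,e_j^\top .
\]
The last equality is an integration by parts. Hence $\Xi_\eps$ converges stably to
\[
\big(DF(g)[\mathsf X^\top g+g\mathsf X],\ \ p\cdot\Gamma_T(\partial_l\theta)\big),\qquad \mathsf X_t=-\sum_j\Gamma_t(\partial_j\theta)\,e_j^\top .
\]
Given $B$, this pair is centered Gaussian. By \eqref{eq:Gamma},
\[
\E\big[\mathsf X_t\;p\cdot\Gamma_T(\partial_l\theta)\mid B\big]=-(2\pi)^{-d}\int S_t(\xi)\,p\,\xi^\top\,\xi_l\,|\hat\theta(\xi)|^2\,d\xi .
\]
The conditional covariance of the two components is therefore
\[
-(2\pi)^{-d}\int\xi_l\,(V_{\xi,p}F)(g)\,|\hat\theta(\xi)|^2\,d\xi .
\]
The function $\xi\mapsto\xi_l(V_{\xi,p}F)(g)$ is even, continuous and homogeneous of degree $2-2s$. Applying the two observations for $l=1,\dots,d$ finishes the proof.
\end{proof}

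\subsection*{Novelty and Interpretation}

The first assertion of Theorem~\ref{thm:closure} is close in spirit to the work of Guyon and Perrin \cite{GP} and of Anderes and Chatterjee \cite{AC}. They recover one deterministic deformation from the small-scale variations of a deformed Gaussian field. For a flow, that step yields only the time integral $S_T$. However, $S_T$ is itself a rough random function of $x$, driven by the same noise as $\Phi_T$. Its correlation with $\Phi_T$ gives a new functional, and the step can be repeated. The resulting family is an observation space in the sense of Hermann and Krener \cite{HK}. We show next that it contains enough moments in time to recover the path.

The conclusion resembles the theorem of Le Jan and Qian \cite{LQ} that the signature of a Brownian path determines the path. There the noise acts in finitely many directions that satisfy no relations. Here it may act in every $H^s$ direction, and paths of finite energy are far from determined by their endpoints.

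\subsection{Recovery of the Deformation History}

\begin{theorem}[Recovery up to a Time Change]\label{thm:local}
Let $x\in U$. Almost surely on $\Ev$, there is an increasing $C^1$ diffeomorphism $\tau:[0,T']\to[0,T]$ such that
\begin{equation}\label{eq:tc}
g'_t(x)=\dot\tau(t)^{1/(\nu-1)}\,g_{\tau(t)}(x),\qquad0\le t\le T'.
\end{equation}
\end{theorem}

\begin{proof}
Fix $\xi\ne0$. For a positive definite matrix $g$, set
\[
\rho=\xi^\top g^{-1}\xi,\qquad u=g^{-1}\xi/\rho,\qquad Q=g^{-1}-\rho\,uu^\top,\qquad\omega=(\det g)^{-1/2}.
\]
Then $u\cdot\xi=1$, and $Q$ is positive semidefinite with kernel $\R\xi$. Also
\[
g^{-1}/\rho=uu^\top+Q/\rho,\qquad a(g,\xi)=\omega\rho^{-s}\big(a_TQ+a_L\rho\,uu^\top\big).
\]
Write $V=V_{\xi,p}$ and $w_t=S_t(\xi)p$. At each time, $Vg^{-1}=-\rho(uw^\top+wu^\top)$. It follows that
\begin{equation}\label{eq:rules}
V\rho=-2(w\cdot\xi)\rho,\qquad V\omega=-(w\cdot\xi)\omega,\qquad Vu=(w\cdot\xi)u-w,\qquad VQ=0 .
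\end{equation}

In each of two cases we choose a clock $c_t=\eta^\top S_t(\xi)\eta$ with $\dot c>0$. Its terminal value is visible. We say that a quantity is \emph{recovered} if it is the same function of the clock for both flows. By the Weierstrass theorem, a continuous quantity $f_t$ is recovered once all the moments $\int_0^Tc^jf\,\dot c\,dt$, $j\ge0$, are visible.

It suffices to recover $u$ and $Q/\rho$. Indeed, with $\tau=c^{-1}\circ c'$ we then have $g'_t=\lambda_tg_{\tau(t)}$ for a positive scalar $\lambda_t$. Since $\dot c$ is homogeneous of degree $\nu-1$ in $g$, differentiating $c'_t=c_{\tau(t)}$ gives $\lambda_t^{\nu-1}=\dot\tau(t)$.

\medskip\noindent\textbf{Case $a_L>0$.}
Take $p=\eta=\xi$. Then $c=w\cdot\xi$, $\dot c=a_L\omega\rho^{1-s}$ and $\dot w=\dot c\,u$. With $\kappa=2s-3>0$, the rules \eqref{eq:rules} give
\[
V\dot c=\kappa\,c\,\dot c,\qquad Vc=\kappa c^2/2 .
\]
Let $F_j=\int_0^Tc^ju\,\dot c\,dt$. The functional $F_0=S_T(\xi)\xi$ is visible. An integration by parts gives
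\begin{align*}
VF_j&=\Big(\frac{j\kappa}2+\kappa+1\Big)F_{j+1}-\int_0^Tc^jw\,\dot c\,dt\\
&=\Big(\frac{j\kappa}2+\kappa+1+\frac1{j+1}\Big)F_{j+1}-\frac{c_T^{j+1}F_0}{j+1}.
\end{align*}
By Theorem~\ref{thm:closure} and induction, every $F_j$ is visible. So $u$ is recovered, and in particular $\int_0^Tuu^\top\dot c\,dt$ is visible.

Next let $H_j=\int_0^Tc^j(Q/\rho)\,\dot c\,dt$. Differentiating $S_T(\xi)\xi=a_L\int_0^T\omega\rho^{-s}g^{-1}\xi\,dt$ in $\xi$ gives the visible matrix
\[
H_0+(1-2s)\int_0^Tuu^\top\dot c\,dt .
\]
Thus $H_0$ is visible. Since $VH_j=(j\kappa/2+\kappa+2)H_{j+1}$, every $H_j$ is visible, and $Q/\rho$ is recovered.

\medskip\noindent\textbf{Case $a_L=0$.}
Take any $\eta\notin\R\xi$, so that $\dot c=a_T\omega\rho^{-s}\eta^\top Q\eta>0$. For $y\in\R$,
\[
(\eta+y\xi)^\top g^{-1}(\eta+y\xi)=\eta^\top Q\eta+\rho\,(y+u\cdot\eta)^2 .
\]
Substituting this in \eqref{eq:a} gives
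\[
\xi^\top a(g_t,\eta+y\xi)\,\xi=\dot c_t\,\Pi_t(y),\qquad
\Pi_t(y)=\Big(\frac{\eta^\top Q_t\eta}{\rho_t}+(y+u_t\cdot\eta)^2\Big)^{-s-1}.
\]
For a polynomial $P$ on $\R^d$, define
\[
F_P(y)=\int_0^TP\big(S_t(\xi)\eta\big)\,\Pi_t(y)\,\dot c_t\,dt .
\]
For $P=1$ this is $\xi^\top S_T(\eta+y\xi)\xi$, which is visible.

In the present case $w\cdot\xi=0$ for every $p$. By \eqref{eq:rules}, $V$ annihilates $\rho$, $\omega$ and $Q$, and hence also $S_t(\xi)$ and $\dot c$. Moreover, $V(u_t\cdot\eta)=-p\cdot S_t(\xi)\eta$. Therefore
\[
V_{\xi,p}F_P(y)=-\partial_yF_{\tilde P}(y),\qquad\tilde P(v)=(p\cdot v)P(v).
\]
Since $F_{\tilde P}(y)\to0$ as $y\to\infty$, integration in $y$ and induction on the degree show that every $F_P(y)$ is visible.

The choice $P(v)=(\eta\cdot v)^j$ recovers the function $\Pi$. The position and height of its maximum give $u\cdot\eta$ and $\eta^\top Q\eta/\rho$. The choice $P(v)=(\eta\cdot v)^j(p\cdot v)$ then recovers $S(\xi)\eta$. One null set serves for all $\eta$.

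It remains to show that the time change $\tau_\eta=c^{-1}\circ c'$ does not depend on $\eta$. Abbreviate $S_t=S_t(\xi)$. We have $S'_t\eta=S_{\tau_\eta(t)}\eta$. These matrices are symmetric, so
\[
\tilde\eta^\top S_{\tau_\eta(t)}\eta=\tilde\eta^\top S'_t\eta=\tilde\eta^\top S_{\tau_{\tilde\eta}(t)}\eta .
\]
If $\tilde\eta$ is close to $\eta$, then $r\mapsto\tilde\eta^\top S_r\eta$ is strictly increasing, and so $\tau_{\tilde\eta}=\tau_\eta$. Thus $\eta\mapsto\tau_\eta$ is locally constant on $\R^d\setminus\R\xi$. This set is connected if $d\ge3$. If $d=2$, its two components are exchanged by $\eta\mapsto-\eta$, which leaves the clock unchanged. One time change therefore serves for all $\eta$, and $u$ and $Q/\rho$ are recovered.
\end{proof}

\section{Rigidity of Brownian Flows}\label{sec:rigid}

\begin{theorem}[Endpoint Rigidity]\label{thm:rigid}
Let $\Phi$ and $\Phi'$ be arbitrarily coupled solutions of \eqref{eq:sde}. Let $\Ev$ be an event on which $\Phi'_{T'}=\psi\circ\Phi_T$ on $M$, for some possibly random $\psi\in\Ds$. Then, almost surely on $\Ev$, we have $T=T'$, and
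\[
\iota_t=\Phi'_t\circ\Phi_t^{-1}
\]
is an isometry of $M$ for every $t\in[0,T]$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:local} at each point of a countable dense set $D\subset M$.

\medskip\noindent\textbf{Identification of the time change.}
In a chart, put $G_t=g_t/(\det g_t)^{1/d}$. By \eqref{eq:J}, the martingale part of $dg_t$ is $\sum_i\Phi_t^*(\mathcal L_{v_i}\mathsf g)\,dB^i_t$. The martingale part of $G^{-1}dG$ is the trace-free part of that of $g^{-1}dg$. Hence the quadratic variation of $G_\cdot(x)$, contracted with $G^{-1}$, satisfies
\[
\tr\big(G^{-1}dG\,G^{-1}dG\big)=q(\Phi_t(x))\,dt .
\]
For $x\in D$, \eqref{eq:tc} gives $G'_t(x)=G_{\tau(t,x)}(x)$. Theorem~\ref{thm:Kar} then implies
\begin{equation}\label{eq:clock}
\int_0^tq(\Phi'_r(x))\,dr=\int_0^{\tau(t,x)}q(\Phi_r(x))\,dr .
\end{equation}
By continuity, the integrals over $[0,T']$ and $[0,T]$ agree for every $x\in M$. Since $q$ is smooth and positive, \eqref{eq:clock} defines a $C^1$ function $\tau$ on $[0,T']\times M$ with $\partial_t\tau>0$. Identity \eqref{eq:tc} extends to all $x$ by continuity.

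If $M=\R^d$, then $q$ is constant. So $\tau(t,x)=t$ and $g'_t=g_t$, which proves the theorem in this case. From now on $M$ is closed.

\medskip\noindent\textbf{The time change does not depend on the point.}
Suppose otherwise. Then $\partial_e\tau(t_0,x)>0$ for some $x\in D$, some $t_0\in(0,T')$ and some direction $e$ in a chart. Let $t(r)$ be the inverse of $\tau(\cdot,x)$, and set $\sigma_h(r)=\tau(t(r),x+he)$. On an interval around $\tau(t_0,x)$, and for small $h>0$,
\[
C^{-1}h\le\sigma_h(r)-r\le Ch .
\]
Put $\Delta_h(r)=G_{\sigma_h(r)}(x)-G_r(x)$. Using $G'_t=G_{\tau(t,\cdot)}$ at both $x$ and $x+he$, we get
\[
\Delta_h(r)=\big[G'_{t(r)}(x+he)-G'_{t(r)}(x)\big]-\big[G_{\sigma_h(r)}(x+he)-G_{\sigma_h(r)}(x)\big].
\]
The functions $t(\cdot)$ and $\sigma_h$ are uniformly Lipschitz. With $\alpha=\delta/2$, property \eqref{eq:mixed} therefore gives
\[
|\Delta_h(r)-\Delta_h(\tilde r)|\le Ch^\alpha|r-\tilde r|^\gamma
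\]
for each $\gamma<1/2$.

Sum $\Delta_h$ over the points $r,\sigma_h(r),\dots,\sigma_h^{N-1}(r)$, where $N=\lceil h^{-\alpha}\rceil$. These points stay within $CNh=o(1)$ of $r$. The sum telescopes to an increment of the $\gamma$-H\"older path $G_\cdot(x)$, so
\[
N|\Delta_h(r)|\le C(Nh)^\gamma+CNh^\alpha(Nh)^\gamma .
\]
Thus $|\Delta_h(r)|\le Ch^{\alpha+(1-\alpha)\gamma}$, uniformly on a smaller interval. For $\gamma$ near $1/2$ this exponent exceeds $1/2$. As $h$ varies, $\sigma_h(r)-r$ takes every small positive value. So $G_\cdot(x)$ is H\"older of order greater than $1/2$ on an interval, and its quadratic variation vanishes there. This contradicts $q>0$.

\medskip\noindent\textbf{The time change is the identity.}
We now have $\tau=\tau(t)$ and $(\Phi'_t)^*\mathsf g=\dot\tau(t)^{1/(\nu-1)}\Phi_{\tau(t)}^*\mathsf g$. The two pulled-back metrics have the same finite volume, so $\dot\tau=1$. Therefore $T=T'$ and $\iota_t^*\mathsf g=\mathsf g$.
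\end{proof}

\subsection{Singularity and Recovery from One Snapshot}

\begin{corollary}[Failure of Quasi-Invariance]\label{cor:sing}
Let $\psi,\chi\in\Ds$ and $T,T'>0$. The image of $\mu_T$ under $\varphi\mapsto\psi\circ\varphi\circ\chi$ is singular to $\mu_{T'}$, unless $T=T'$ and both $\psi$ and $\chi$ are isometries.
\end{corollary}

\begin{proof}
Start $\Phi$ at $\chi$ and $\Phi'$ at the identity. The two measures are the laws of $\psi\circ\Phi_T$ and $\Phi'_{T'}$. If they are not singular, they have a coupling that charges the diagonal. Regular conditional distributions lift it to a coupling of $B$ and $B'$ under which $\Ev=\{\Phi'_{T'}=\psi\circ\Phi_T\}$ has positive probability. By Theorem~\ref{thm:rigid}, $T=T'$, and the maps $\iota_0=\chi^{-1}$ and $\iota_T=\psi$ are isometries.
\end{proof}

\begin{corollary}[One Snapshot Determines the Past]\label{cor:snap}
Let $\Phi_0=\mathrm{id}$. The family $(\Phi_t^*\mathsf g)_{t\le T}$ is almost surely a measurable function of $\Phi_T$. If $M=\R^d$, or if $M$ is closed and has no nonzero Killing field, the same is true of $(\Phi_t)_{t\le T}$ and $(W_t)_{t\le T}$.
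\end{corollary}

\begin{proof}
Let $\Phi$ and $\Phi'$ be conditionally independent copies given $\Phi_T$. A random variable that almost surely takes the same value on both copies has a degenerate conditional law, so it is a function of $\Phi_T$. The first claim now follows from Theorem~\ref{thm:rigid}. To recover $(\Phi_t)$ we must show that $\iota_t=\mathrm{id}$.

If $M$ is closed and has no Killing field, its isometry group is finite. The continuous path $\iota_t$ starts at the identity, so it is constant.

If $M=\R^d$, write $\iota_t(z)=R_tz+h_t$ and $E_t(x)=\Phi_t(x)-x$. Then
\[
E'_t(x)=R_tE_t(x)+(R_t-I)x+h_t .
\]
The vectors $E_t(x)$ and $E'_t(x)$ have a Gaussian law that does not depend on $x$. Dividing by $|x|\to\infty$ along the coordinate axes gives $R_t=I$. Next, by the Riemann--Lebesgue lemma,
\[
\E[E_t(x)\cdot E_t(y)]=\int_0^t\E\tr K(\Phi_r(x),\Phi_r(y))\,dr\longrightarrow0\quad\text{as }|x-y|\to\infty .
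\]
The averages of $E_t$ and $E'_t$ over large balls thus tend to zero in $L^2$, and so $h_t=0$. By continuity in $t$, one null set serves for all times.

Finally, by \eqref{eq:sde} and the It\^o isometry, $W_t(z)+t\,b(z)$ is the $L^2$ limit of $\sum_i\big(\Phi_{t_{i+1}}\circ\Phi_{t_i}^{-1}(z)-z\big)$ along partitions of $[0,t]$ with vanishing mesh.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Example 1: Mat\'ern Kernels}

\paragraph{Setup.} Let $K$ be the kernel of $(1+\Delta_H)^{-s}$, where $\Delta_H$ is the Hodge Laplacian on vector fields. Then $\RKHS=H^s$ and $a_L=a_T=1$. Composing with the projection onto divergence-free fields gives $a_L=0$, and projecting onto gradients gives $a_T=0$.

\paragraph{Conclusion.} All three kernels are admissible for every real $s>d/2+1$. Corollary~\ref{cor:sing} thus applies to the Brownian motion associated with the right-invariant $H^s$ metric, on both the full and the volume-preserving diffeomorphism group.

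\subsection{Example 2: The Flat Torus}

\paragraph{Setup.} On a flat torus, take the full Mat\'ern kernel and $b=0$. Write $W_t=\bar W_t+\tilde W_t$, where $\bar W$ is the spatially constant mode. The flow $\Phi_t-\bar W_t$ is driven by $\int_0^t\tilde W(dr,\cdot+\bar W_r)$. By translation invariance and L\'evy's characterization, this is a copy of $\tilde W$ that is independent of $\bar W$.

\paragraph{Conclusion.} The measure $\mu_T$ is quasi-invariant under left composition with translations, and the bridge of $\bar W$ is independent of $\Phi_T$. So the exceptions for isometries and Killing fields in the two corollaries cannot be removed.

\section{Applications}\label{sec:app}

\begin{itemize}
\item \textbf{Analysis on diffeomorphism groups:} By Theorem~\ref{thm:rigid}, the laws of $\Phi_T$ from two initial values are mutually singular unless these values differ by an isometry. There are uncountably many such laws. Hence the process has no transition density with respect to any $\sigma$-finite measure.

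\item \textbf{Stochastic shape analysis:} On $\R^d$, the flow conditioned on its whole endpoint is deterministic for $\mu_T$-almost every endpoint. The randomness of a bridge between landmark configurations is due entirely to the unobserved points.

\item \textbf{Learning dynamics from snapshot pairs:} Let $(x_i)$ be dense in $\R^d$. By Corollary~\ref{cor:snap} and martingale convergence, the posterior law of $(W_t)_{t\le T}$ given the pairs $(x_i,\Phi_T(x_i))_{i\le N}$ converges almost surely to the point mass at the true field. No intermediate time has to be observed.

\item \textbf{Strain histories:} On $\R^d$, Theorem~\ref{thm:local} and \eqref{eq:clock} use only local information. The restriction of $\Phi_T$ to any neighborhood of $x$ determines $g_t(x)$ for all $t\le T$.
\end{itemize}

\section{Conclusion}\label{sec:concl}

For admissible kernels in dimension at least two, we have shown that:
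\begin{enumerate}
\item the endpoint of a Brownian flow determines its past up to isometries;
\item the heat kernel measure is singular to each of its translates by a non-isometric Sobolev diffeomorphism.
\end{enumerate}
The contrast with loop groups has a simple source. There the adjoint action preserves the principal symbol of the covariance. Here it changes the symbol through $g_t$, and these changes remain recorded at small scales.

\subsection{Future Directions}

\begin{itemize}
\item \textbf{Dimension one:} For $d=1$, the derivations of Theorem~\ref{thm:closure} generate only powers of $c_T$ from $S_T$. Our method does not decide quasi-invariance on the circle.
\item \textbf{Other kernels:} We have not treated anisotropic principal symbols, rough flows with $\nu\le1$, or infinitely smooth kernels such as the Gaussian.
\item \textbf{Rates:} The reconstruction solves a moment problem. We have no bound on its error from finitely many noisy samples.
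\end{itemize}

\end{document}
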